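# Policy Mirror Descent with State-Dependent Learning Rates: Sharp Error Floors

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized policy mirror descent (GPMD; Zhan et al., 2023) solves discounted Markov decision processes with arbitrary convex regularizers, and it is stable under inexact policy evaluation. It moves all states at one common learning rate. We ask how much of its stability is due to that choice, and we determine the worst-case error floor, up to universal constants, when each state has its own rate.

Let $\gamma$ be the discount factor, $\varepsilon$ the evaluation error, and $\theta=\log_2(2\gamma)$. Fix $\gamma>1/2$. If the rates are constant in time and differ by a factor of at most $\kappa$, the floor grows like $\varepsilon(\log\kappa)^{\theta}$. If the normalized rates vary freely in $[b,1]$, it grows like $\varepsilon b^{-\theta}$. Both penalties disappear for $\gamma<1/2$. For a common rate we obtain the optimal floor $\varepsilon/(1-\gamma)^2$, whereas the earlier bound for general convex regularizers diverges as the rate tends to zero. The exponent $\theta$ also determines how far the rates of different actions may disagree before the algorithm can cycle under exact evaluation.

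**Keywords:** policy mirror descent, state-dependent learning rates, inexact policy evaluation, error floor, lower bounds

## 1 Introduction

Policy optimization in reinforcement learning almost always runs on estimated Q-functions. A basic property of an algorithm is therefore its *error floor*: the suboptimality that can persist when every estimate is accurate to within $\varepsilon$. Zhan et al. (2023) proved that GPMD converges linearly to a dimension-free floor, for every learning rate and every convex regularizer. Their algorithm uses the same rate in all states.

### 1.1 The role of a common learning rate

Unequal rates arise in several ways.

- *Weighted updates.* GPMD is derived from mirror descent by dividing the step in each state by that state's visitation probability. Without this division, the effective rate depends on the state and changes with the policy. With fixed state weights, the rates are constant in time but may span many orders of magnitude.
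- *State-dependent temperatures.* Using one mirror map and one step size, with a regularization strength that varies across states, amounts to running GPMD with unequal rates.
- *Adaptive updates.* A learner may move quickly where it has fresh data and slowly elsewhere.

With exact evaluation these changes are harmless, because each update still improves the policy. Errors allow values to fall, and unequal rates allow these falls to compound.

Consider a state with two actions. The successor of the first action loses value $D$, so the state switches to a second action that was worse by almost $\gamma D$. The second successor then loses $D$ before the state reacts. The state has now lost almost $2\gamma D$. Nesting this pattern $\ell$ times multiplies an error by $(2\gamma)^\ell$ and takes $2^\ell$ consecutive events. We show that no mechanism does worse, and we count how many such events the rates permit.

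### 1.2 Main contributions

Write $H=1/(1-\gamma)$ and $\theta=\log_2(2\gamma)$, and define
$$
\Psi(L)=\sum_{i\ge0}\gamma^i\min\{2^i,L\},\qquad L\ge0. \tag{1}
$$
Then $\Psi(1)=H$, and $\Psi(L)\asymp HL^{\theta}$ for $\gamma\ge3/4$ and $L\ge1$. Rates are normalized to lie in $(0,1]$.

- **Constant rates.** If each state has a fixed rate and the ratio of any two is at most $\kappa$, the worst-case floor is
$$
\asymp\ \varepsilon H\,\Psi\big(1+\log(1+\kappa/H)\big).
$$
In particular, ratios as large as the horizon cost only a constant factor.
- **Varying rates.** If the rates vary arbitrarily in $[b,1]$, the worst-case floor is $\asymp\varepsilon H\,\Psi(1/b)$.
- **Action-dependent rates.** Fix $\gamma>1/2$, let evaluation be exact, and let the rates vary in time as above. The largest relative mismatch between the actions of a state that always preserves convergence is of order $b^{\theta}$.

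For fixed $\gamma$, the floor divided by $\varepsilon$ grows as follows.

| Rates | $\gamma<1/2$ | $\gamma=1/2$ | $\gamma>1/2$ |
|---|---|---|---|
| common and constant | $1$ | $1$ | $1$ |
| constant, ratio $\kappa\to\infty$ | $1$ | $\log\log\kappa$ | $(\log\kappa)^\theta$ |
| varying in $[b,1]$, $b\to0$ | $1$ | $\log(1/b)$ | $b^{-\theta}$ |

### 1.3 Related works

**Error propagation with a common rate.** Approximate policy iteration has a floor of order $\varepsilon H^2$, which is tight (Bertsekas and Tsitsiklis, 1996). Inexact policy mirror descent was analyzed by Cen et al. (2022), Lan (2023) and Zhan et al. (2023). Vieillard et al. (2020) showed that KL regularization averages the errors of value iteration. Davey et al. (2025) extended this effect to entropy-regularized policy mirror descent, with a transient of the same form as in our Theorem 1.

**Nonuniform updates.** Laroche and Tachet des Combes (2021) and Lan, Li and Zhao (2023) proved convergence for policy updates that weight or sample states unevenly. With the zero regularizer, GPMD is the Q-function form of optimistic policy iteration (Tsitsiklis, 2002). Oliviers and Vinnicombe (2026) proved that the Monte Carlo version converges when updates are uniform over the actions within each state. Cycles are known for other asynchronous schemes (Williams and Baird, 1993; Chen, 2026).

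Stability for $\gamma<1/2$ follows from the standard loss argument for greedy policies (Singh and Yee, 1994). We know of no earlier sharp error floor for unequal rates beyond that range.

**Borrowed techniques.** Lemma 2 restates the three-point identity of Zhan et al. (2023) in the style of the be-the-leader argument (Kalai and Vempala, 2005). Step 1 of Section 4.2 follows the recursion of Lan (2023). The ladder in Appendix C combines a chain like that of Bertsekas and Tsitsiklis with the classical alternating losses that defeat follow-the-leader.

### 1.4 Notation

Vector inequalities are entrywise, $\|\cdot\|$ is the sup norm, and $\max(v)$ is the largest entry of $v$. The symbol $\asymp$ hides universal constants. We write $\mathcal P(\mathcal A)$ for the probability simplex and $\sigma_n=\sum_{i=1}^n1/i$, with $\sigma_0=0$.

## 2 Model and algorithms

### 2.1 Problem settings

Consider a finite Markov decision process (MDP) $(\mathcal S,\mathcal A,P,r,\gamma)$ with real rewards and $\gamma\in(0,1)$. Each state has a proper closed convex regularizer $h_s:\mathcal P(\mathcal A)\to\mathbb R\cup\{+\infty\}$, weighted by $\tau>0$. If $h_s(\pi(s))<\infty$ for all $s$, the regularized values of the policy $\pi$ are defined by
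$$
Q^\pi(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\pi(s'),\qquad V^\pi(s)=\langle Q^\pi(s),\pi(s)\rangle-\tau h_s(\pi(s)).
$$
There is an optimal policy $\pi^\star$ whose values $V^\star,Q^\star$ dominate those of every policy. Moreover, $\pi^\star(s)$ maximizes $\langle Q^\star(s),p\rangle-\tau h_s(p)$ (Zhan et al., 2023, Section 2.1 and Lemma 3).

### 2.2 Algorithm: GPMD with state-dependent learning rates

Given an estimate $\widehat Q_k$ and a learning rate $\eta$, GPMD chooses $\pi_{k+1}(s)$ to minimize
$$
-\langle\widehat Q_k(s),p\rangle+\tau h_s(p)+\frac1\eta\big[h_s(p)-h_s(\pi_k(s))-\langle\xi_k(s),p-\pi_k(s)\rangle\big].
$$
It then sets $\xi_{k+1}(s)=(\xi_k(s)+\eta\widehat Q_k(s))/(1+\eta\tau)$.

Put $q_k=\tau\xi_k$, and call $\beta=\eta\tau/(1+\eta\tau)$ the *rate*. Up to an additive constant, the objective above is $-\beta^{-1}[\langle q_{k+1}(s),p\rangle-\tau h_s(p)]$. Letting $\eta$ depend on $s$ and $k$ gives the following method.

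> **Algorithm 1.** Start from any $q_0\in\mathbb R^{\mathcal S\times\mathcal A}$. At step $k=0,1,\dots$, for every state $s$, set
> $$
> \pi_k(s)\in\arg\max_{p\in\mathcal P(\mathcal A)}\{\langle q_k(s),p\rangle-\tau h_s(p)\},
> $$
> $$
> q_{k+1}(s)=(1-\beta_k(s))\,q_k(s)+\beta_k(s)\,\widehat Q_k(s). \tag{2}
> $$

Here $\beta_k(s)\in(0,1]$, and rate $1$ is a policy iteration step. We write $V_k=V^{\pi_k}$, $Q_k=Q^{\pi_k}$ and $\Delta_k=V^\star-V_k\ge0$. We also set
$$
C_0=\|\Delta_0\|+2\|Q^\star-q_0\|.
$$

**Assumption 1.** The estimates satisfy $\|\widehat Q_k-Q_k\|\le\varepsilon$ for all $k$.

## 3 Main results

### 3.1 Rates that are constant in time

For $0<b\le B\le1$, put $\kappa=B/b$ and $L_\kappa=1+\log(1+\kappa/H)$.

**Theorem 1 (Constant rates).** *Suppose that Assumption 1 holds and $\beta_k(s)=\beta(s)\in[b,B]$. Let $k_0=2\lceil H/B\rceil+1$ and $\rho=\max\{\gamma,1-b\}$. Then for all $t\ge0$,*
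$$
\|V^\star-V_{k_0+t}\|\le4(t+1)\rho^tC_0+28\,\varepsilon H\,\Psi(L_\kappa).
$$

The floor cannot be improved for any choice of the parameters.

**Theorem 2 (Matching lower bound).** *There is a universal $c>0$ with the following property. Let $\gamma\in(0,1)$, $0<b\le B\le1$ and $\varepsilon>0$. There is a deterministic MDP with $O(HL_\kappa)$ states, three actions and $h_s\equiv0$, together with constant rates in $[b,B]$, an initialization, and estimates obeying Assumption 1, such that*
$$
\limsup_{k\to\infty}\|V^\star-V_k\|\ge c\,\varepsilon H\,\Psi(L_\kappa).
$$

The rewards in this example are proportional to $\varepsilon$. For small $\varepsilon$, a constant shift places them in $[0,1]$.

**Comparison with Zhan et al. (2023, Theorem 2).** For a common rate $\beta$, exact subproblem solutions and a general convex regularizer, that theorem gives a floor $O(\varepsilon H^2/\beta)$. Theorem 1 removes the factor $1/\beta$, and Theorem 2 shows that $\varepsilon H^2$ is optimal at every $\beta$. For strongly convex regularizers, Zhan et al. also prove the floor $O(\varepsilon H+\varepsilon^2H^2/\tau)$. That bound can be smaller than ours, which is a worst case over all convex regularizers.

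### 3.2 Rates that vary in time

**Theorem 3 (Varying rates).** *Let $b\in(0,1]$.*

*(a) Under Assumption 1, any rates $\beta_k(s)\in[b,1]$ satisfy*
$$
\|V^\star-V_k\|\le\big(1-b(1-\gamma)\big)^kC_0+4\,\varepsilon H\,\Psi(1/b)\qquad\text{for all }k\ge0.
$$

*(b) For every $\gamma\in(0,1)$ and $\varepsilon>0$, some such run on a deterministic MDP with three actions and $h_s\equiv0$ satisfies*
$$
\limsup_{k\to\infty}\|V^\star-V_k\|\ge c\,\varepsilon H\,\Psi(1/b),
$$
*where $c>0$ is universal.*

The two theorems differ exponentially in the argument of $\Psi$. With varying rates, each event in the pattern of Section 1.1 takes one iteration. With constant rates, each event needs its own time scale.

**Remark 1.** For constant rates, returning a random recent iterate avoids the dependence on $\kappa$. By (6) below, its expected suboptimality in each state has floor at most $2\varepsilon H^2$.

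### 3.3 Rates that depend on the action

Finally, suppose that evaluation is exact but that each entry of (2) has its own rate, with
$$
(1-\zeta)\beta_k(s)\le\beta_k(s,a)\le\beta_k(s),\qquad\beta_k(s)\in[b,1]. \tag{3}
$$

**Theorem 4 (Action-dependent rates).**

*(a) If $4\zeta H\Psi(1/b)\le1$, then $V_k\to V^\star$. When $\beta_k(s)=\beta(s)\in[b,B]$, the condition $28\zeta H\Psi(L_\kappa)\le1$ also suffices.*

*(b) If $\gamma>1/2$ and $256\,b^\theta\le\zeta<1$, there are a deterministic MDP with two actions and $h_s\equiv0$, periodic rates obeying (3), and an initialization, for which $V_k$ is periodic and does not converge.*

Thus for $\gamma>1/2$ no fixed mismatch $\zeta>0$ is safe uniformly over the rates of the states.

## 4 Analysis for constant rates (Theorem 1)

### 4.1 Preparation: basic facts

By (1), $\Psi$ is nondecreasing and concave, and
$$
\Psi(L)=HL\quad(0\le L\le1),\qquad\Psi(L)=1+2\gamma\Psi(L/2)\quad(L\ge1). \tag{4}
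$$

**The view from one state.** Fix a state $s$ and write $p_k=\pi_k(s)$. For $p$ with $h_s(p)<\infty$, define
$$
X_k(p)=\langle Q_k(s),p\rangle-\tau h_s(p).
$$
Define $\widehat X_k(p)$ and $W_k(p)$ in the same way from $\widehat Q_k$ and $q_k$. Then $V_k(s)=X_k(p_k)$, $|\widehat X_k-X_k|\le\varepsilon$, and
$$
W_{k+1}=(1-\beta_k(s))W_k+\beta_k(s)\widehat X_k.
$$
The quantity $X_k(p)$ depends on $k$ only through $\gamma$ times an expectation of $V_k$. Hence
$$
\sum_kc_kX_k(p)\le\gamma\max\Big(\sum_kc_kV_k\Big)\qquad\text{whenever }\sum_kc_k=0. \tag{5}
$$
Let $G_k(p)=W_k(p_k)-W_k(p)\ge0$, which is $\tau$ times the generalized Bregman divergence of GPMD. The optimality of $\pi^\star(s)$ gives $G_0(\pi^\star(s))\le2\|Q^\star-q_0\|$.

**How fast values can fall.** The next three lemmas are proved in Appendix A. The first holds for arbitrary rates.

**Lemma 1.** *For $j\le k$, we have $V_j-V_k\le2\varepsilon\Psi(k-j)$. In particular, $V_k-V_{k+1}\le\bar\varepsilon:=2\varepsilon H$.*

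For constant rates, write $\beta=\beta(s)$, $\alpha=1-\beta$, and
$$
\Gamma_k(p)=\frac{G_{k+1}(p)-\alpha G_k(p)}{\beta}.
$$

**Lemma 2.** *For constant rates and all $s,k,p$,*
$$
V_k(s)-2\varepsilon\le X_k(p)+\Gamma_k(p)\le V_{k+1}(s)+\bar\varepsilon.
$$

The key lemma replaces elapsed time by its logarithm. For any sequence, let $\overline V_{n,m}=\frac1m\sum_{i=n-m+1}^nV_i$ denote the average over the window of length $m$ ending at $n$.

**Lemma 3.** *For constant rates, $0\le j\le n$ and $1\le m\le n-j+1$,*
$$
V_j-\overline V_{n,m}\le2\bar\varepsilon\,\Psi(1+\sigma_{n-j}-\sigma_m).
$$

### 4.2 Proof of Theorem 1

We control an average at the time scale $1/b$, bound the last iterate by an average at the scale $H/B$, and connect the two scales by Lemma 3.

**Step 1: a slow average is nearly optimal.** Let $a=1-b$, let $P^\star$ be the transition matrix of $\pi^\star$, and put $E_k(s)=G_k(\pi^\star(s))/\beta(s)\ge0$. Since $X_k(\pi^\star(s))=V^\star(s)-\gamma(P^\star\Delta_k)(s)$, the second inequality of Lemma 2 gives
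$$
\Delta_{k+1}+E_{k+1}\le\gamma P^\star\Delta_k+aE_k+\bar\varepsilon.
$$
Set $u_{-1}=\Delta_0$ and $u_t=au_{t-1}+b\Delta_t$. The vectors $y_t=u_t-\gamma P^\star u_{t-1}+bE_t$ satisfy $y_0\le C_0$ and $y_{t+1}\le ay_t+b\bar\varepsilon$. Therefore
$$
\|u_t\|\le\gamma\|u_{t-1}\|+a^tC_0+\bar\varepsilon\qquad(t\ge1).
$$
Let $R$ be random with $\mathbb P(R=r)=ba^r$ for $r\ge0$. Then
$$
u_t=\mathbb E\,\Delta_{(t-R)_+}\le(t+1)\rho^tC_0+H\bar\varepsilon. \tag{6}
$$

**Step 2: a short window controls the last iterate.** Put $A=1-B$. Fix a starting time $j$, and for $i>j$ let
$$
S_i=\sum_{l=j}^{i-1}A^{i-1-l},\qquad z_i=\frac1{S_i}\sum_{l=j}^{i-1}A^{i-1-l}\Delta_l.
$$
In every state, $A\le\alpha$ and $G_i(p_i)=0$. Hence
$$
\beta\sum_{l=j}^{i-1}A^{i-1-l}\Gamma_l(p_i)=\sum_{l=j+1}^{i-1}(A-\alpha)A^{i-1-l}G_l(p_i)-\alpha A^{i-1-j}G_j(p_i)\le0.
$$
Average the first inequality of Lemma 2 at $p=p_i$ with these weights, subtract $V_i(s)=X_i(p_i)$, and use (5). This gives $\max(\Delta_i-z_i)\le2\varepsilon+\gamma\max(\Delta_i-z_i)$, so
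$$
\Delta_i\le z_i+\bar\varepsilon.
$$

Now take $m=\lceil H/B\rceil$, $k\ge2m$ and $j=k-2m$. For $i>k-m$ we have $S_i\ge(1-e^{-1})/B\ge1/(2B)$, and so
$$
z_{i+1}-z_i=\frac{\Delta_i-z_i}{S_{i+1}}\le2B\bar\varepsilon.
$$
Since $\Delta_l\ge0$, we also have $\sum_{i=k-m+1}^kz_i\le2\sum_{l=j}^{k-1}\Delta_l$. Averaging $z_k\le z_i+2B\bar\varepsilon(k-i)$ over $k-m<i\le k$ yields
$$
\Delta_k\le4\overline\Delta_{k-1,2m}+\bar\varepsilon\big(1+B(m-1)\big)\le4\overline\Delta_{k-1,2m}+2H\bar\varepsilon. \tag{7}
$$

**Step 3: connecting the two scales.** Let $k=k_0+t$. Apply Lemma 3 with $n=k-1$, window length $2m$, and $j=(t-R)_+$. Since $2m\le n-j\le2m+R$,
$$
\overline\Delta_{k-1,2m}\le\Delta_{(t-R)_+}+2\bar\varepsilon\,\Psi\Big(1+\log\Big(1+\frac R{2m}\Big)\Big).
$$
We have $\mathbb ER/(2m)\le\kappa/H$. By Jensen's inequality, the last term has expectation at most $2\bar\varepsilon\Psi(L_\kappa)$. Combining this with (6), (7) and $H\le\Psi(L_\kappa)$ gives
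$$
\Delta_k\le4(t+1)\rho^tC_0+14\bar\varepsilon\,\Psi(L_\kappa).\qquad\blacksquare
$$

## 5 Discussion

A common learning rate is not needed for the stability of GPMD. Fixed rates may differ by a factor of the horizon at constant cost, and by much more at less than logarithmic cost. For $\gamma>1/2$, rates that change from one iteration to the next can instead amplify errors polynomially.

Our lower bounds use the zero regularizer and worst-case errors. The sharp floors under strong convexity or zero-mean noise remain open, as does the floor for the particular rates given by visitation probabilities. We also do not know whether the second condition in Theorem 4(a) is sharp.

## A Proof of key lemmas

### A.1 Proof of Lemma 1

Write $D(j,k)=\max(V_j-V_k)$ and induct on $k-j$. The case $k=j$ is trivial. For $k>j$, take a state attaining $D(j,k)$.

The number $W_k(p_k)-W_k(p_j)\ge0$ is a convex combination of $W_j(p_k)-W_j(p_j)\le0$ and the differences $\widehat X_i(p_k)-\widehat X_i(p_j)$ for $j\le i<k$. The latter have positive total weight, so one of them is nonnegative. For that $i$, (5) gives
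$$
D(j,k)\le[X_j(p_j)-X_i(p_j)]+2\varepsilon+[X_i(p_k)-X_k(p_k)]\le2\varepsilon+\gamma D(j,i)+\gamma D(i,k).
$$
If $i=j$, then $D(j,k)\le2\varepsilon H\le2\varepsilon\Psi(k-j)$. Otherwise, induction, concavity and (4) give
$$
D(j,k)\le2\varepsilon\big[1+2\gamma\Psi((k-j)/2)\big]=2\varepsilon\Psi(k-j).\qquad\blacksquare
$$

### A.2 Proof of Lemma 2

Since $\beta\widehat X_k=W_{k+1}-\alpha W_k$, the sum $\widehat X_k(p)+\Gamma_k(p)$ does not depend on $p$. Moreover, $\Gamma_k(p_k)\ge0\ge\Gamma_k(p_{k+1})$. Hence
$$
\widehat X_k(p_k)\le\widehat X_k(p)+\Gamma_k(p)\le\widehat X_k(p_{k+1}).
$$
Removing the hats costs $2\varepsilon$ on each side. By (5) and Lemma 1, $X_k(p_{k+1})\le V_{k+1}(s)+\gamma\bar\varepsilon$. Finally, $2\varepsilon+\gamma\bar\varepsilon=\bar\varepsilon$. ∎

### A.3 Proof of Lemma 3

We induct on $n-j$. If $n=j$, both sides vanish. If $n>j$, the claim for $m=n-j+1$ is the claim for $m=n-j$ multiplied by $(n-j)/(n-j+1)$, because $\Psi$ is linear on $[0,1]$. So assume $m\le n-j$. Put $t=n-m\ge j$ and $L=1+\sigma_{n-j}-\sigma_m\ge1$, and fix a state $s$.

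**Step 1: splitting the fall in two.** We have $\sum_{k=t}^{n-1}\Gamma_k(p)\ge-\frac\alpha\beta G_t(p)$. Summing the second inequality of Lemma 2 therefore gives
$$
m\overline V_{n,m}(s)\ge\sum_{k=t}^{n-1}X_k(p)-\frac\alpha\beta G_t(p)-m\bar\varepsilon. \tag{8}
$$
Let $\omega_k=\alpha^{t-k}$ for $j\le k<t$ and $\omega_k=1$ for $t\le k<n$. Put $Z=\sum_{k<t}\omega_k$. Unrolling $W_t$ back to time $j$ and using $W_j(p_t)\le W_j(p_j)$ gives
$$
\frac\alpha\beta G_t(p_j)\le\sum_{k=j}^{t-1}\omega_k\big[X_k(p_t)-X_k(p_j)+2\varepsilon\big].
$$
Add (8) at $p=p_j$ to $Z/m$ times (8) at $p=p_t$, where $G_t(p_t)=0$. With the probability weights $\mu_k=\omega_k/(m+Z)$, this yields
$$
\overline V_{n,m}(s)\ge\sum_{k=j}^{n-1}\mu_kX_k(p_j)-\sum_{k=j}^{t-1}\mu_k\big[X_k(p_t)-\overline X_{n-1,m}(p_t)\big]-2\bar\varepsilon.
$$
The sequence $\mu_k$ is nondecreasing. It is therefore a mixture of uniform distributions on windows ending at $n-1$. Let $\nu_l$ be the mixing weight of the window of length $l\le n-j$. Since $V_j(s)=X_j(p_j)$, (5) gives
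$$
V_j(s)-\overline V_{n,m}(s)\le2\bar\varepsilon+\gamma\sum_l\nu_l\max\big(V_j-\overline V_{n-1,l}\big)+\gamma\sum_{k=j}^{t-1}\mu_k\max\big(V_k-\overline V_{n-1,m}\big). \tag{9}
$$

**Step 2: the arguments of $\Psi$ add up.** The induction hypothesis applies to every maximum in (9). To sum the resulting arguments of $\Psi$, consider the scalar sequence $\phi_k=\sigma_{n-1-k}$. Since $\sum_{r=0}^{l-1}\sigma_r=l(\sigma_l-1)$,
$$
\phi_k-\overline\phi_{n-1,l}=1+\sigma_{n-1-k}-\sigma_l.
$$
The weighted sum of the arguments is thus
$$
\phi_j-\sum_{k=j}^{n-1}\mu_k\phi_k+\sum_{k=j}^{t-1}\mu_k\big(\phi_k-\overline\phi_{n-1,m}\big)=\phi_j-\overline\phi_{n-1,m}\le L.
$$
The arguments are nonnegative, their total weight is at most $2$, and $\Psi(0)=0$. Jensen's inequality and (4) bound the right side of (9) by $2\bar\varepsilon[1+2\gamma\Psi(L/2)]=2\bar\varepsilon\Psi(L)$. ∎

## B Analysis for varying rates (Theorem 3(a))

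Put $x_k=\|\Delta_k\|$. Fix $s$ and $k\ge1$, and write $p^\star=\pi^\star(s)$. Unrolling (2) gives a convex combination $W_k=w_{-1}W_0+\sum_{i=0}^{k-1}w_i\widehat X_i$. Since $W_k(p_k)\ge W_k(p^\star)$,
$$
\sum_{i=0}^{k-1}w_i\big[X_i(p^\star)-X_i(p_k)\big]\le2\varepsilon+w_{-1}G_0(p^\star).
$$
For $0\le i<k$, (5) and Lemma 1 give
$$
\Delta_k(s)\le\gamma x_i+\big[X_i(p^\star)-X_i(p_k)\big]+2\varepsilon\Psi(k-i).
$$
Lemma 1 also gives $\Delta_k(s)\le x_0+2\varepsilon\Psi(k)$, which we use with weight $w_{-1}$.

Let the random variable $J$ equal $k-i$ with probability $w_i$, for $-1\le i<k$. With $a=1-b$, we have $\mathbb P(J>r)\le a^r$, so $\mathbb EJ\le1/b$. Averaging the bounds above and applying Jensen's inequality gives
$$
\Delta_k(s)\le\gamma\sum_{i=0}^{k-1}w_ix_i+w_{-1}C_0+4\varepsilon\Psi(1/b).
$$

Let $\lambda=a+\gamma b$ and $F=4\varepsilon H\Psi(1/b)$. Suppose that $x_i\le\lambda^iC_0+F$ for all $i<k$, as is true for $i=0$. Define the nondecreasing function $g(r)=\gamma\lambda^{k-r}$ for $r\le k$ and $g(r)=1$ for $r>k$. Then $\Delta_k(s)\le C_0\,\mathbb Eg(J)+F$. By stochastic domination,
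$$
\mathbb Eg(J)\le\gamma b\sum_{r=1}^ka^{r-1}\lambda^{k-r}+a^k=\lambda^k.
$$
This completes the induction. ∎

## C Lower bounds (Theorems 2 and 3(b))

### C.1 Preparation: three components

We take $h_s\equiv0$ and deterministic transitions. Each reward is the negative of a nonnegative *cost*, and every state has a free action. Thus $V^\star=0$, and we call $\Delta_k(s)$ the *loss* of $s$. Action sets are padded with duplicates where necessary.

The *score* of an action is $-q_k(s,a)$. Each state selects an action of least score, with ties broken by a fixed order. Unless stated otherwise, estimates are exact and initial scores equal costs. The score is then the cost plus $\gamma$ times a weighted average of the successor's earlier losses, where losses at negative times count as zero.

**Switches.** A switch has two self-loops: a *good* one of cost $0$ and a *bad* one of cost $\varepsilon$. Its loss is $0$ or $\varepsilon H$ accordingly. Under Assumption 1, the estimated difference between the actions can be any number in $[-\varepsilon,\varepsilon]$. At a constant rate $\beta$, the score difference can therefore be initialized and kept at $\pm\beta\varepsilon/2$, with any prescribed signs. So we may choose the action of every switch at every time.

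If $\gamma<1/4$, then $H\Psi\le3$, and one switch that is always bad proves both lower bounds. We assume $\gamma\ge1/4$ from now on.

**Trees.** Fix $D_0>0$ and $\delta_1,\dots,\delta_n\in(0,1/8]$ with sum at most $1/4$. Define
$$
D_\ell=2\gamma D_{\ell-1}+\frac\varepsilon2,\qquad\lambda_\ell=1-\frac32\sum_{i\le\ell}\delta_i\ge\frac58,\qquad f_\ell=\gamma D_{\ell-1}(\lambda_{\ell-1}-3\delta_\ell)>0.
$$
A tree of order $0$ is a given state, called a leaf, whose loss lies in $[0,D_0]$. The root of a tree of order $\ell$ has two actions, which lead to the roots of two disjoint trees of order $\ell-1$. The left action is free, and the right action costs $f_\ell+\varepsilon/2$. The estimates and the initial score understate the cost of the right action by $\varepsilon/2$.

By induction, a vertex of order $\ell$ has loss at most $D_\ell$. We call it *deep* when its loss is at least $\lambda_\ell D_\ell$.

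**Lemma 4.** *A vertex of order $\ell\ge1$ is deep at time $k$ if all of the following hold:*

1. *its average gives weight at least $1-\delta_\ell$ to times when its left child was deep;*
2. *its average gives weight at least $1-\delta_\ell$ to times when its right child had zero loss;*
3. *its right child is deep at time $k$.*

*Proof.* The left score is at least $\gamma D_{\ell-1}(\lambda_{\ell-1}-\delta_\ell)$. The right score is at most $f_\ell+\gamma D_{\ell-1}\delta_\ell$, which is smaller. So the vertex goes right, and its loss is at least
$$
f_\ell+\frac\varepsilon2+\gamma\lambda_{\ell-1}D_{\ell-1}=2\gamma\lambda_\ell D_{\ell-1}+\frac\varepsilon2\ge\lambda_\ell D_\ell.\qquad\blacksquare
$$

**Ladders.** Take two states whose losses lie in $[0,x]$. A ladder over them has rungs $u_1,\dots,u_N$, where $N=\lceil H/16\rceil$. Rung $u_i$ has an *exit* action to each of the two states, at cost $g_i=\gamma x(i-1)/8$. For $i\ge2$, it also has a free action *down* to $u_{i-1}$.

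The loss of $u_i$ is at most $\Lambda_i:=g_i+\gamma x$. If $2\le i\le N$, then $\gamma>15/16$ and
$$
0\le g_i-\gamma g_{i-1}\le\Lambda_i-\gamma\Lambda_{i-1}=\frac{\gamma x}8+\frac{\Lambda_{i-1}}H\le\frac{\gamma x}4. \tag{10}
$$
In all cases,
$$
\Lambda_N\ge g_N+\frac{\gamma x}2\ge\frac{\gamma xH}{128}. \tag{11}
$$

### C.2 Proof of Theorem 2

**Step 1: a sustained loss of order $\varepsilon H^2$.** Build a ladder over two switches, with $x=\varepsilon H$ and all rates equal to $B$. Keep both switches good before a start time $t_0$. From $t_0$ on, make exactly one of them bad, alternating at each step. Put $M=\lceil2/B\rceil$ and $T_0=NM$, so that $1/B\le T_0\le4H/B$.

The loss of $u_N$ is zero before $t_0$. We claim that it equals $\Lambda_N$ from time $t_0+T_0$ on.

At a time $k>t_0$, the average loss of the currently good switch exceeds that of the currently bad one by
$$
xB\sum_{r=0}^{k-t_0-1}(B-1)^r>0.
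$$
So a rung $u_i$ that exits selects the bad switch and has loss $\Lambda_i$. The two averages sum to at most $x$, so the smaller exit score is at most $\Lambda_i-\gamma x/2$. By (10), if $u_j$ exits at a time after $t_0$, then each $u_i$ with $i\ge j$ has loss at least $\gamma^{i-j}\Lambda_j$ at that time.

We show by induction on $i$ that $u_i$ exits at every $k\ge t_0+iM$. Rung $u_1$ has no other choice. For $i\ge2$, give an earlier time $k'$ the index $r\ge0$ if $k-(r+1)M\le k'<k-rM$. Then
$$
\gamma\Delta_{k'}(u_{i-1})\ge\Lambda_i-\big(r+\tfrac14\big)\gamma x.
$$
Indeed, if $r\le i-2$, then $u_{i-1-r}$ exits at time $k'$. By (10), the left side is then at least $\gamma^{r+1}\Lambda_{i-1-r}\ge\Lambda_i-(r+1)\gamma x/4$. If $r\ge i-1$, the right side is nonpositive.

Times of index at least $r$ have total weight $(1-B)^{rM}\le e^{-2r}$, so the mean index is less than $1/4$. The down score therefore exceeds $\Lambda_i-\gamma x/2$, and $u_i$ exits. This proves the claim.

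**Step 2: a tree with separated time scales.** As leaves, use the top rungs of disjoint ladders from Step 1, so that $D_0=\Lambda_N$. Put
$$
\delta_\ell=2^{-\ell-2},\qquad R_0=2,\qquad R_\ell=(1+\delta_\ell^{-2})R_{\ell-1}^2.
$$
Since $\log_2R_\ell\le2\log_2R_{\ell-1}+2\ell+5$, we have $\log_2R_\ell\le10\cdot2^\ell$.

*Claim.* For all integers $T\ge T_0$ and $E>R_\ell T$, there are constant rates in $[1/(R_\ell T),B]$ and ladder start times such that the root of order $\ell$ has zero loss before time $E-R_\ell T$ and is deep throughout $[E-T,E]$.

For $\ell=0$, start the ladder at time $E-2T$. For $\ell\ge1$, write $\delta=\delta_\ell$ and $S=R_{\ell-1}T$. Apply the claim to the right subtree with $T$, and to the left subtree with $(1+\delta^{-2})S$ in place of $T$. Give the root the rate $\delta/S$. All rates then lie in the required interval.

Before time $E-R_\ell T$, the left child has zero loss, so the root goes left and has zero loss. Now let $k\in[E-S,E]$. The left child has been deep for the last $\delta^{-2}S$ times, which carry weight at least $1-e^{-1/\delta}\ge1-\delta$. The right child has had nonzero loss at no more than $S$ earlier times, which carry weight at most $\delta$. Lemma 4 proves the claim.

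**Step 3: choosing the order.** Let $n$ be the largest positive integer with $2^{10\cdot2^n}\le\kappa/(4H)$, or $n=0$ if there is none. Take $T=T_0$ and $E=R_nT_0+1$. All rates lie in $[b,B]$, and $2^n\le L_\kappa\le17\cdot2^n$. The MDP has $O(HL_\kappa)$ states.

At time $E$ the root has loss at least $D_n/2$. We have
$$
D_n=(2\gamma)^nD_0+\frac\varepsilon2\sum_{i<n}(2\gamma)^i,\qquad\Psi(2^n)=H(2\gamma)^n+\sum_{i<n}(2\gamma)^i. \tag{12}
$$
By (11), $D_0\ge\varepsilon H^2/512$. If $\gamma\le3/4$, then $H\le4$. If $\gamma>3/4$, then $\sum_{i<n}(2\gamma)^i\le H(2\gamma)^n$. In both cases,
$$
D_n\ge\frac{\varepsilon H\Psi(2^n)}{1024}\ge\frac{\varepsilon H\Psi(L_\kappa)}{17\cdot1024}.
$$

**Step 4: repeating the episode.** After time $E$, make every switch good. The other states form an acyclic graph above the switches. By induction along this graph, their losses become zero and their scores converge to the initial scores. Once the scores are close enough, one step with additional errors of at most $\varepsilon/2$ at these states restores the initial scores exactly. The episode can therefore be repeated indefinitely. ∎

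### C.3 Proof of Theorem 3(b)

If $b>1/8$, then $\Psi(1/b)\le8\Psi(1)$ and Theorem 2 suffices. Otherwise, choose $T=2^n$ with $1/16<bT\le1/8$.

**Step 1: a fast tree.** Take a tree of order $n$ whose leaves are switches with rate $1$. Set $D_0=\varepsilon H$ and $\delta_\ell=b2^\ell$. By (12),
$$
D_n\ge\frac{\varepsilon\Psi(T)}2\ge\frac{\varepsilon\Psi(1/b)}{32}.
$$
Number the leaves $1,\dots,T$ from left to right. To *launch* the tree at time $t$, make leaf $j$ bad exactly at time $t+j$. A vertex of order $\ell\ge1$ with leaves $j+1,\dots,j+2^\ell$ uses rate $b$ at the steps $k$ with
$$
t+j+2^{\ell-1}<k<t+j+2^\ell,
$$
and rate $1$ at all other steps.

By induction on $\ell$, this vertex has zero loss on $[t,t+j]$ and is deep at time $t+j+2^\ell$. The first statement holds because its left child has zero loss on that interval. For the second, its average gives weight at least $1-\delta_\ell$ to time $t+j+2^{\ell-1}$. At that time its left child is deep and its right child has zero loss, so Lemma 4 applies.

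In particular, the root has loss at least $D_n/2$ at time $t+T$. Afterwards all leaves are good and all rates equal $1$, so vertices of order $\ell$ have zero loss from time $t+T+\ell+1$ on. Since $n+1\le T$, the tree can be launched again at time $t+2T$.

**Step 2: a ladder over two fast trees.** Launch one such tree at the even multiples of $T$ and another at the odd multiples. Build a ladder over their roots, with $x=D_n$. The rungs use rate $1$ at multiples of $T$ and rate $b$ otherwise. Round $r$ consists of the times in $(rT,(r+1)T]$, and its *active* tree is the one launched at $rT$.

During a round $r\ge1$, each rung gives weight at least $7/8$ to time $rT$ and none to earlier times. At time $rT$, the active root has zero loss and the other root has loss at least $x/2$. So at rung $u_i$, the active exit has score at most $g_i+\gamma x/8$, and the other exit has score at least $g_i+7\gamma x/16$.

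Suppose that $u_{i-1}$ takes the active exit throughout rounds $r-1$ and $r$. By (10) and $\gamma>15/16$, the down score of $u_i$ during round $r$ is at least
$$
\gamma g_{i-1}+\frac{7\gamma^2x}{16}>\gamma g_{i-1}+\frac{3\gamma x}8\ge g_i+\frac{\gamma x}8.
$$
By induction, $u_i$ takes the active exit in every round $r\ge i$. At the end of every round $r\ge N$, (11) shows that $u_N$ has loss at least $\gamma HD_n/128$. ∎

## D Analysis for action-dependent rates (Theorem 4)

**Proof of (a).** The iteration is Algorithm 1 with rates $\beta_k(s)$ and evaluation error at most $\zeta\|Q_k-q_k\|$ at step $k$. Put $x_k=\|\Delta_k\|$. Each entry of $q_k$ is an average of the corresponding entries of $q_0,Q_0,\dots,Q_{k-1}$, and $0\le Q^\star-Q_i\le\gamma x_i$. Hence
$$
\|Q_k-q_k\|\le\gamma\max_{i\le k}x_i+\|Q^\star-q_0\|.
$$
The value $V_k$ depends only on errors made before step $k$. So Theorem 3(a), or Theorem 1 under the second condition, gives $x_k\le C+\gamma\max_{i<k}x_i$ for some constant $C$. Thus $x=\limsup_kx_k$ is finite.

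All rates are at least $(1-\zeta)b>0$, so $\limsup_k\|Q_k-q_k\|\le\gamma x$. Applying the same theorem from arbitrarily late starting times gives $x\le\gamma x$, and hence $x=0$.

**Proof of (b).** The hypothesis implies $b<1/256$. Take one fast tree from Section C.3, with $\varepsilon=0$ and $D_0=1$, and launch it at every multiple of $2T$. Replace each switch by a leaf whose good and bad actions cost $0$ and $1$ and both lead to the root.

The loss of a vertex of order $\ell$ now has two parts. The first is the discounted cost paid before returning to the root, and the second is $\gamma^{\ell+1}\Delta_k(\mathrm{root})$. The second part is the same for both children of an inner vertex. Inner vertices use one rate for both actions, so this part does not affect their choices.

Consequently, as long as leaf $j$ is bad exactly at the times congruent to $j$ modulo $2T$, Step 1 of Section C.3 applies to the first part. The sequence $z_k=\gamma\Delta_k(\mathrm{root})$ is then $2T$-periodic and satisfies
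$$
z_0=0,\qquad z_T\ge\frac Z2,\qquad0\le z_k\le Z,\qquad\text{where }Z=\frac{\gamma(2\gamma)^n}{1-\gamma^{n+1}}>\frac{b^{-\theta}}{32}.
$$

It remains to choose rates that enforce this behavior of the leaves, which we verify by induction on time. At step $k$, the good and bad scores of a leaf move toward $z_k$ and $z_k+1$. Initialize them at $z_T$ and $z_T+1$. Equal rates preserve their difference of $1$. Step numbers below are taken modulo $2T$, and unspecified rates equal $b$.

First we make the good score of leaf $j$ lag behind its target at time $j-1$.

- If $z_{j-1}\ge Z/4$, then $j\ge2$. Use rate $1$ for both actions at step $0$. The good score at time $j-1$ is then at most $bTZ\le Z/8$.
- If $z_{j-1}<Z/4$, use rate $1$ for both actions at step $T$. The good score at time $j-1$ is then at least $(1-2bT)Z/2\ge3Z/8$. In the first period, the initialization gives the same bound.

In either case, the difference $u$ between $z_{j-1}$ and the good score satisfies $|u|\ge Z/8$.

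At step $j-1$, give rate $1-\zeta$ to the bad action if $u>0$, and to the good action otherwise. Give rate $1$ to the other action. The bad score minus the good score becomes
$$
1-\zeta|u|\le1-\frac{\zeta Z}8<0,
$$
so the leaf is bad at time $j$. At step $j$, use rate $1$ for both actions, which restores the difference $1$.

These rates are periodic and obey (3). The loss of the root is zero at time $0$ and positive at time $T$ of every period. ∎
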